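# Manipulative Elicitation of Committees – Sharp Thresholds for Candidate Pair Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey showed that whoever chooses which comparisons are elicited can steer a minimax regret election. As a defence, he proposed requiring each pair of alternatives to be compared in a prescribed number of preferences. We determine what this defence guarantees when the outcome is a committee and the elicitor has unlimited computing power. The regret of a committee is the largest fraction of voters who prefer one outsider to all of its members.

Suppose that the elicited preferences are arbitrary partial orders and that each pair is left uncompared by at most a $\delta$ fraction of the voters. We prove that the worst-case minimax regret with $k$ seats, over all numbers of voters and alternatives, lies between $\min\{1,\sqrt{2\delta}\}$ and $\sqrt{2\delta+5/k}$. For the expected regret of randomized rules, the limiting value is $\sqrt\delta$. For fixed $\delta,r\in(0,1)$ and $m$ alternatives, the number of seats needed to guarantee regret at most $r$ has three thresholds, at $r^2=\delta$, $4\delta/3$ and $2\delta$. Across them it falls from $m$ to $\Theta(\log m)$, then to unbounded but $o(\log m)$, and then to a constant. In particular, the threshold for certifying a Condorcet winning set of bounded size is that $7/8$ of the voters compare each pair. We also characterize the asymptotic guarantee that non-uniform limits give to committees of bounded size.

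## 1 Introduction

When there are many alternatives, voters reveal only parts of their rankings. Konczak and Lang [KL05] asked which conclusions hold in every completion of such a partial profile. Lu and Boutilier [LB11] proposed choosing the outcome whose regret in the worst completion is least, and later applied this principle to slates of alternatives [LB13].

Dey [Dey17] observed that this gives power to the party who asks the questions. By eliciting a suitable part of the true preferences, that party can make almost any alternative the minimax regret winner. Dey called the attack *manipulative elicitation*. His countermeasure, the *candidate pair limit*, is a lower bound for each pair on the number of preferences that compare it. He showed that non-uniform limits make the attack NP-hard for many rules. Anagnostides, Fotakis and Patsilinakos [AFP22, Proposition 4.2] later used a uniform condition of the same kind to bound metric distortion.

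We study these limits when the outcome is a committee, such as a shortlist of recommendations. Elkind, Lang and Saffidine [ELS15] judge a committee by the largest fraction of voters who prefer a single outsider to all of its members. We call this fraction the *regret*. A committee of regret below $1/2$ is a *Condorcet winning set*.

For complete preferences, Condorcet winning sets of logarithmic size always exist [ELS15]. Constant size follows from [JMW20], size six from [CLR+25], and size five from [SNL26]. More generally, $k$ seats suffice for regret $4.92/k$ [SNL26, CRW26]; see also [CN26, Theorem 5]. Kavitha, Matuschke and Schmidt-Kraepelin [KMS26] study Condorcet winning sets of matchings under partial orders. In their model, incomparability means indifference rather than missing information.

### 1.1 Motivation

Dey ended with two concerns: his limits are non-uniform, and NP-hardness is a weak barrier. Both lead to the following question. *If every pair must be compared by a given fraction of the voters, how much harm can an elicitor with unlimited computing power still do?*

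Let $\delta$ be the fraction of voters who may leave a pair uncompared. One might expect the harm to be about $\delta$, but it is larger. Suppose each voter likes a random $\sqrt\delta$ fraction of the alternatives, and the elicitor hides only the comparisons between liked alternatives. Every pair is then hidden in a $\delta$ fraction of the preferences. Yet any outsider could be the favourite of a $\sqrt\delta$ fraction of the voters.

Known theorems give two upper bounds when applied to an arbitrary completion.

- A committee of regret $4.92/k$ in one completion has regret at most $4.92/k+k\delta$ in all of them. For small $\delta$, the best choice of $k$ gives about $4.4\sqrt\delta$.
- The approximately dominating sets of [BCT25, CRW26] give regret $1/2+\delta+\varepsilon$ with a bounded number of seats.

We find the exact answer. It shows that the elicitor has a much stronger attack than the one above.

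### 1.2 Our Contribution

Call a partial profile *$\delta$-admissible* if every pair is incomparable in at most a $\delta$ fraction of its preferences. Let $\mathrm{MMR}_k(\mathcal P)$ be the least worst-case regret of a committee of size at most $k$ in the partial profile $\mathcal P$.

**Theorem 1.1.** *For every $\delta\in(0,1)$ and $k\ge1$,*
$$\min\{1,\sqrt{2\delta}\}\ \le\ \sup_{\mathcal P}\mathrm{MMR}_k(\mathcal P)\ \le\ \sqrt{2\delta+5/k},$$
*where $\mathcal P$ ranges over $\delta$-admissible partial profiles with any numbers of voters and alternatives. If $\delta>1/2$, the value $1$ is attained.*

Thus a uniform limit of 49% of the voters offers no worst-case protection. For every deterministic rule with $k$ seats, there are a true profile and a permitted elicitation after which *all* voters prefer the same outsider to the whole committee.

Next let $K(m,\delta,r)$ be the least $k$ such that $\mathrm{MMR}_k(\mathcal P)\le r$ for every $\delta$-admissible $\mathcal P$ over $m$ alternatives.

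**Theorem 1.2.** *Fix $\delta,r\in(0,1)$. The following hold, with implied constants depending on $\delta$ and $r$.*

1. *If $r^2<\delta$, then $K(m,\delta,r)=m$.*
2. *If $\delta<r^2<4\delta/3$, then $K(m,\delta,r)=\Theta(\log m)$.*
3. *If $4\delta/3<r^2<2\delta$, then $K(m,\delta,r)\ge(\log m)^{\Omega(1)}$. Also $K(m,\delta,r)=O\big((\log m/\log\log m)^{1/j}\big)$ for every integer $j\ge1$ with $r^2>4j\delta/(2j+1)$, and in particular for $j=1$.*
4. *If $r^2>2\delta$, then $K(m,\delta,r)\le\lceil 5/(r^2-2\delta)\rceil$.*

Table 1 gives the consequences for majorities. Its lower bounds use $r=1/2$. Its upper bounds use $r$ slightly below $1/2$ or, in the last row, Theorem 4.1.

| Fraction $\rho=1-\delta$ that must compare each pair | Seats needed in the worst case |
|---|---|
| $\rho<3/4$ | $m$ |
| $3/4<\rho<13/16$ | $\Theta(\log m)$ |
| $13/16<\rho<7/8$ | between $(\log m)^{\Omega(1)}$ and $O(\log m/\log\log m)$ |
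| $\rho>7/8$ | at most $\lceil 20/(8\rho-7)\rceil$ |

*Table 1: Size of a committee that is a Condorcet winning set in every completion.*

We prove two further results. Randomization lowers the limiting value from $\min\{1,\sqrt{2\delta}\}$ to exactly $\sqrt\delta$ in expectation, if the profile and the elicitation are fixed before the coins are tossed [Theorem 4.2]. For non-uniform limits, the guarantee is governed by large sets of alternatives in which every pair has a low limit [Theorem 4.4].

## 2 Preliminaries and Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Let $\mathcal A$ be a set of $m\ge2$ alternatives. A *partial preference* is a strict partial order on $\mathcal A$, and a *partial profile* is a tuple $\mathcal P=(\succ_i)_{i\in[n]}$ of partial preferences. We write $x\succeq_i y$ if $x\succ_i y$ or $x=y$. We write $x\parallel_i y$ if neither $x\succeq_i y$ nor $y\succeq_i x$. Put
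$$\uparrow_i x=\{y:y\succeq_i x\},\qquad \downarrow_i x=\{y:x\succeq_i y\}.$$
A *completion* of $\mathcal P$ extends each $\succ_i$ to a complete order. The set of completions is $\mathcal C(\mathcal P)$.

The symbol $\mathbb E_i$ denotes the average over $i\in[n]$. We identify a random partial preference whose distribution has rational probabilities with a partial profile that has the same proportions.

### 2.1 Minimax Regret of Committees

A *committee* is a nonempty set $S\subseteq\mathcal A$. For a complete profile $\mathcal R$ and a partial profile $\mathcal P$, define
$$
\begin{aligned}
\mathrm{Regret}(S,\mathcal R)&=\max_{a\in\mathcal A}\tfrac1n\,\big|\{i: \text{voter } i\text{ ranks }a\text{ above every member of }S\text{ in }\mathcal R\}\big|,\\
\mathrm{MR}(S,\mathcal P)&=\max_{\mathcal R\in\mathcal C(\mathcal P)}\mathrm{Regret}(S,\mathcal R),\\
\mathrm{MMR}_k(\mathcal P)&=\min_{1\le|S|\le k}\mathrm{MR}(S,\mathcal P).
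\end{aligned}
$$
A deterministic rule sees only $\mathcal P$, and any completion may be the true profile. So $\mathrm{MMR}_k(\mathcal P)$ is the best guarantee that such a rule can give with $k$ seats.

In the convention of [LB11, Dey17], one would subtract the value of the best committee of size $k$ in $\mathcal R$. That value is at most $4.92/k$, so the limit in Theorem 1.1 as $k\to\infty$ is the same in both conventions.

**Definition 2.1 (Candidate pair limit [Dey17]).** A *limit function* is a map $f:\binom{\mathcal A}{2}\to\{0,\dots,n\}$. A partial profile *respects* $f$ if each pair $\{x,y\}$ is comparable in at least $f(\{x,y\})$ preferences. It is *$\delta$-admissible* if each pair is comparable in at least $(1-\delta)n$ preferences.

We say that $S$ leaves $a$ *exposed* in preference $i$ if $S\cap\uparrow_i a=\emptyset$. Let $\mathrm{ex}(a,S)$ be the fraction of preferences in which this happens.

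**Lemma 2.1.** $\mathrm{MR}(S,\mathcal P)=\max_a \mathrm{ex}(a,S)$.

*Proof.* If $s\succeq_i a$ for some $s\in S$, no completion of $\succ_i$ ranks $a$ above $s$. Otherwise, list a linear extension of $\uparrow_i a$ followed by a linear extension of its complement. Since $\uparrow_i a$ is upward closed, this completes $\succ_i$, and it ranks $a$ above all of $S$. The voters can be completed separately. ∎

We will also use *padding*, which appends new alternatives in a fixed complete order at the bottom of every preference. It creates no incomparable pair. It does not decrease $\mathrm{MMR}_k$, because new alternatives have no effect on whether an old one is exposed.

## 3 Attacks That Respect a Uniform Pair Limit

Call a partial profile *$k$-blind* if $\mathrm{MMR}_k=1$. All our lower bounds start from a blind profile and apply the following operation.

**Lemma 3.1 (Thinning).** *Let $\mathcal P$ be $k$-blind and $\theta$-admissible, and let $p\in(0,1]$ be rational. Then there is a $\theta p^2$-admissible partial profile over the same alternatives with $\mathrm{MMR}_k\ge p$.*

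*Proof.* Choose a preference of $\mathcal P$ uniformly at random. Independently, form a set $T$ by including each alternative independently with probability $p$. Keep the chosen preference inside $T$, and place $\mathcal A\setminus T$ below $T$ in a fixed complete order.

A pair is now incomparable only if it lies in $T$ and was incomparable before. This has probability at most $\theta p^2$. If $|S|\le k$, some alternative $a$ is exposed in every preference of $\mathcal P$. It remains exposed whenever $a\in T$, which has probability $p$. ∎

The profile consisting of the empty preference is $(m-1)$-blind and $1$-admissible. Thinning it gives the example of Section 1.1. Tournaments do better.

**Lemma 3.2.** *For every $k$, there is a $k$-blind, $3/4$-admissible partial profile over $O(k^22^k)$ alternatives.*

*Proof.* Erdős [Erd63] showed that there is a tournament on $O(k^22^k)$ vertices in which every set of at most $k$ vertices has a common in-neighbour. Declare each vertex high or low by an independent fair coin. Put $x\succ y$ if $x$ is high, $y$ is low, and $x\to y$ is an arc.

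This relation has no path of length two, so it is a partial order. Every pair is comparable with probability $1/4$. A common in-neighbour of $S$ is always exposed. ∎

We now lower $3/4$ to almost $1/2$. We need digraphs of large girth in which every small set has a common in-neighbour. Anbalagan et al. [AHL+15] proved that they exist, using a theorem of Haight in additive number theory. Since we need a bound on their size, we include a direct construction.

**Lemma 3.3.** *For all $g,k\ge2$, there is a digraph with at most $2^{gk^g}$ vertices and no closed directed walk of length $1,\dots,g-1$, in which every set of at most $k$ vertices has a common in-neighbour.*

*Proof.* A vertex $x$ is a tuple $(B_0(x),\dots,B_{g-1}(x))$ of subsets of $[k^g]$ such that $|B_0(x)|=1$ and, for $t\ge1$,
$$|B_t(x)|\le k^t,\qquad B_t(x)\cap B_0(x)=\emptyset.$$
There is an arc $x\to y$ if $B_t(y)\subseteq B_{t+1}(x)$ for all $0\le t\le g-2$.

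A walk of length $t\in[g-1]$ from $x$ to $y$ gives $B_0(y)\subseteq B_t(x)$. Hence $y\ne x$.

Given a set $S$ of at most $k$ vertices, put $B_{t+1}(x)=\bigcup_{y\in S}B_t(y)$ for $0\le t\le g-2$. These sets have the permitted sizes. Together they contain at most $k+\dots+k^{g-1}<k^g$ elements. Taking an unused element for $B_0(x)$ makes $x$ a common in-neighbour of $S$. ∎

**Theorem 3.1.** *Let $k,L\ge2$ be integers and let $g=2\cdot3^L$. There is a $k$-blind, $(1/2+1/L)$-admissible partial profile over at most $2^{gk^g}$ alternatives.*

*Proof.* The alternatives are the vertices of the digraph in Lemma 3.3. Each voter will give the alternatives random heights and compare two of them when their heights differ by enough. We first define the required difference.

Let $M=3^L$. Let $\ell(x,y)$ be the length of a shortest directed path from $x$ to $y$, or $\infty$ if there is none. For $x\ne y$ we have $\ell(x,y)+\ell(y,x)\ge2M$. We may therefore define
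$$
\Delta(x,y)=\begin{cases}\ell(x,y)&\text{if }\ell(x,y)<M,\\ 2M-\ell(y,x)&\text{if }\ell(y,x)<M,\\ M&\text{otherwise.}\end{cases}
$$
In each case,
$$\Delta(x,y)+\Delta(y,x)=2M,\qquad 1\le\Delta(x,y)\le\ell(x,y).\tag{1}$$
Large girth is used in a similar way in integrality gaps for the linear ordering problem [NV01].

**Claim 3.1.** *For distinct $x,y,z$, we have $\Delta(x,z)\le\Delta(x,y)+\Delta(y,z)$.*

*Proof.* By (1), the claim is equivalent to
$$\Delta(x,y)+\Delta(y,z)+\Delta(z,x)\ge2M,$$
which is invariant under rotating $x,y,z$. It is clear if two of the terms are at least $M$. Otherwise, rotate so that the first two terms are below $M$. They then equal $\ell(x,y)$ and $\ell(y,z)$, so
$$\Delta(x,z)\le\ell(x,z)\le\Delta(x,y)+\Delta(y,z).\qquad∎$$

Independently for each alternative $x$, choose an *offset* $u_x$ uniformly from $\{1,3,\dots,3^{L-1}\}$ and toss a fair coin. According to the coin, $x$ is either *low*, with height $h(x)=u_x$, or *high*, with height $h(x)=2M-u_x$. For $x\ne y$, put
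$$x\succ y\iff h(x)-h(y)\ge\Delta(x,y).$$
Heights strictly decrease along $\succ$, and Claim 3.1 gives transitivity. So $\succ$ is a random partial preference.

Let $|S|\le k$, and let $a$ be a common in-neighbour of $S$. Then $a\notin S$, and $\Delta(s,a)=2M-1$ for every $s\in S$. Two heights differ by at most $2M-2$, so $a$ is always exposed. The profile is therefore $k$-blind. It remains to check the pair limit.

**Claim 3.2.** *Every pair is comparable with probability at least $1/2-3/(4L)$.*

*Proof.* Name the pair $x,y$ so that $t=\Delta(x,y)\le M$, and condition on the offsets. There are four equally likely outcomes of the two coins.

If $x$ is high and $y$ is low, then $h(x)-h(y)=2M-u_x-u_y\ge M\ge t$, so $x\succ y$. A second outcome makes the pair comparable in each of the following cases.

- If $t\le|u_x-u_y|$, then $x\succ y$ when both are low (if $u_x>u_y$) or when both are high (if $u_y>u_x$).
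- If $t\ge u_x+u_y$, then $y\succ x$ when $y$ is high and $x$ is low. Indeed, $h(y)-h(x)\ge2M-t=\Delta(y,x)$.

The remaining case is $|u_x-u_y|<t<u_x+u_y$. The offsets are equal with probability $1/L$. If they differ and $w$ is the larger one, this case forces $2w/3<t<4w/3$. At most one power of three $w$ satisfies this, and one of the two offsets equals it with probability at most $2/L$.

So the remaining case has probability at most $3/L$. The pair is comparable with probability at least $\frac14+\frac14(1-\frac3L)$. ∎

This completes the proof of Theorem 3.1. ∎

**Corollary 3.1.** *Fix $\delta,r\in(0,1)$.*

1. *If $r^2<\delta$, then $K(m,\delta,r)=m$.*
2. *If $r^2<4\delta/3$, then $K(m,\delta,r)=\Omega(\log m)$.*
3. *If $r^2<2\delta$, then $K(m,\delta,r)=\Omega\big((\log m)^{1/(2\cdot3^L)}\big)$ for every fixed integer $L\ge2$ with $(1/2+1/L)r^2<\delta$.*

*Proof.* Take $\theta=1$, $3/4$ and $1/2+1/L$, respectively. Choose a rational $p\in(r,1)$ with $\theta p^2<\delta$. Apply Lemma 3.1 to the empty preference, to Lemma 3.2, and to Theorem 3.1, respectively. In each case take $k$ as large as the bound on the number of alternatives allows, and pad to exactly $m$ alternatives. For part 1, note also that $\mathrm{MR}(\mathcal A,\mathcal P)=0$. ∎

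This proves the lower bounds of Theorem 1.2. Part 3 implies the lower bound of Theorem 1.1, and Theorem 3.1 gives the last sentence of that theorem.

These attacks do not need a large electorate. Sample $O(\log m)$ preferences from the thinned profile. By Hoeffding's inequality and a union bound, with positive probability the sample is $\delta$-admissible and every alternative lies in $T$ in more than an $r$ fraction of it. These are the only properties that the proof uses.

## 4 Guarantees Provided by Pair Limits

### 4.1 Committees of Bounded Size

We begin with a distribution that is reproduced by the best challenger to a sample drawn from it. For complete preferences and digraphs, this fixed point appears in Colinot and Newman [CN26, Theorems 8 and 11], who take it from an earlier short proof that five alternatives suffice.

Fix a partial profile $\mathcal P$ and an integer $k\ge1$. For each tuple $\mathbf s\in\mathcal A^k$, viewed as a committee, fix a *challenger* $c(\mathbf s)$ that maximizes $\mathrm{ex}(\cdot,\mathbf s)$.

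Consider the map that sends a distribution $\mu$ on $\mathcal A$ to the law of $c(\mathbf s)$, where $\mathbf s$ consists of $k$ independent samples from $\mu$. This map is continuous, so by Brouwer's theorem it has a fixed point $\mu$. For this $\mu$, define
$$\nu_i(x)=\Pr_{\mathbf s\sim\mu^k}\big[c(\mathbf s)=x\text{ and }\mathbf s\text{ leaves }x\text{ exposed in preference }i\big],\qquad p_i=\nu_i(\mathcal A).$$

**Lemma 4.1.** *We have $\nu_i\le\mu$ and $\mathbb E_i\,p_i\ge\mathrm{MMR}_k(\mathcal P)$. Moreover, for all $i$ and $x$,*
$$\nu_i(\downarrow_i x)\le\big(1-\mu(\uparrow_i x)\big)^k.\tag{2}$$
*In particular, $\nu_i(\uparrow_i x)\,\nu_i(\downarrow_i x)\le1/(ek)$.*

*Proof.* The first statement holds because $c(\mathbf s)$ has law $\mu$. By Lemma 2.1, $\mathbb E_i\,p_i$ is the expectation of $\mathrm{MR}(\mathbf s,\mathcal P)$, which gives the second.

Suppose that $c(\mathbf s)$ is exposed in preference $i$ and that $x\succeq_i c(\mathbf s)$. By transitivity, no entry of $\mathbf s$ lies in $\uparrow_i x$. This proves (2). The last statement follows from $z(1-z)^k\le ze^{-kz}\le1/(ek)$ with $z=\mu(\uparrow_i x)$. ∎

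Thus chains of three alternatives have little weight under $\nu_i$. Two consecutive steps in one order are also the key to the domination theorem of Bousquet, Lochet and Thomassé [BLT19], whose bound depends on the number of orders.

Here we use the fact that a graph with few triangles misses about half of its possible edges. The next lemma is a weighted form, for partial orders, of the counting argument of Mantel and Goodman [Goo59].

**Lemma 4.2.** *Let $\nu$ be a nonnegative measure of total mass $p$ on a finite partial order. Suppose that $\nu(\uparrow x)\,\nu(\downarrow x)\le\tau$ for all $x$. Then*
$$\sum_{(x,y):\,x\parallel y}\nu(x)\nu(y)\ \ge\ \frac{p^2}{2}-6\tau.$$

*Proof.* Write $u(x)=\nu(\uparrow x)$ and $d(x)=\nu(\downarrow x)$. Put
$$C=\sum_{x\succeq y}\nu(x)\nu(y)=\sum_x\nu(x)u(x)=\sum_x\nu(x)d(x),\qquad Z=\sum_x\nu(x)u(x)d(x)\le p\tau.$$
Inclusion–exclusion gives $d(x)+u(y)\le p+\nu(\downarrow x\cap\uparrow y)$. Multiply this by $\nu(x)\nu(y)$ and sum over all $x\succeq y$. We get
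$$\sum_x\nu(x)\big(d(x)^2+u(x)^2\big)\le pC+Z.$$
By the Cauchy–Schwarz inequality,
$$4C^2\le p\sum_x\nu(x)\big(u(x)+d(x)\big)^2\le p^2C+3pZ\le p^2C+3p^2\tau.$$
If $C>p^2/4$, dividing by $C$ gives $4C\le p^2+12\tau$. So $C\le p^2/4+3\tau$ in every case. The incomparable ordered pairs have weight at least $p^2-2C$, and the lemma follows. ∎

**Theorem 4.1.** *Every $\delta$-admissible partial profile satisfies $\mathrm{MMR}_k(\mathcal P)<\sqrt{2\delta+5/k}$ for every $k\ge1$.*

*Proof.* By admissibility, Lemmas 4.1 and 4.2, and convexity,
$$\delta\ \ge\ \mathbb E_i\sum_{x\parallel_i y}\mu(x)\mu(y)\ \ge\ \mathbb E_i\sum_{x\parallel_i y}\nu_i(x)\nu_i(y)\ \ge\ \frac{\mathbb E_i\,p_i^2}{2}-\frac6{ek}\ \ge\ \frac{\mathrm{MMR}_k(\mathcal P)^2}{2}-\frac6{ek}.$$
Finally, $12/e<5$. ∎

This completes Theorem 1.1 and proves part 4 of Theorem 1.2. For fixed $k$, Lemma 2.1 lets us find the committee in polynomial time by enumeration.

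### 4.2 Randomized Rules and Committees of Logarithmic Size

In a blind profile, the harmful completion depends on the committee. A rule can exploit this by choosing the committee at random.

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $k\ge1$.*

1. *Given a $\delta$-admissible $\mathcal P$, one can compute in polynomial time a distribution $\lambda$ on $\mathcal A$ with the following property. If $S$ consists of $k$ independent samples from $\lambda$, then every fixed $\mathcal R\in\mathcal C(\mathcal P)$ satisfies*
$$\mathbb E\,\mathrm{Regret}(S,\mathcal R)\le\sqrt\delta+4/\sqrt k.$$
2. *For every $r\in(0,\sqrt\delta)$, there is a $\delta$-admissible $\mathcal P$ on which every distribution over committees of size at most $k$ has expected regret above $r$ in some completion.*

*Proof.* Let $\eta=1/\lceil\sqrt k\,\rceil$, and define
$$\varphi(a,\lambda)=\mathbb E_i\big(1-\lambda(\uparrow_i a)/\eta\big)_+.$$
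We choose $\lambda$ to minimize $\max_a\varphi(a,\lambda)$. This is a linear program of polynomial size.

**Claim 4.1.** *The optimum is at most $\sqrt\delta+2\eta$.*

*Proof.* For a distribution $\sigma$, put $\bar\varphi(\sigma)=\sum_a\sigma(a)\varphi(a,\sigma)$. As in Nash's existence proof, map $\sigma$ to the distribution proportional to
$$\sigma(a)+\big(\varphi(a,\sigma)-\bar\varphi(\sigma)\big)_+.$$
Let $\sigma$ be a fixed point of this continuous map. If any added term were positive, all the added terms on the support of $\sigma$ would be positive. This is impossible because $\bar\varphi(\sigma)$ is an average over that support. Hence $\max_a\varphi(a,\sigma)\le\bar\varphi(\sigma)$.

Let $T_i=\{a:\sigma(\uparrow_i a)<\eta\}$, $t_i=\sigma(T_i)$ and $t=\mathbb E_i\,t_i$. Then $\bar\varphi(\sigma)\le t$. The ordered pairs in $T_i$ with $x\succeq_i y$ have product weight at most $\eta t_i$. So the incomparable ordered pairs have weight at least $t_i^2-2\eta t_i$. Averaging over $i$ gives $\delta\ge t^2-2\eta t$, and hence $t\le\sqrt\delta+2\eta$. ∎

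Fix a completion $\mathcal R$. Let $G_i(S)$ be the $\lambda$-weight of the alternatives that voter $i$ ranks above all of $S$ in $\mathcal R$. Its expectation is the probability that one more sample is the unique best of $k+1$ samples. This is at most $1/(k+1)$.

If voter $i$ ranks $a$ above all of $S$, then $\lambda(\uparrow_i a)\le G_i(S)$, and so
$$1\le\big(1-\lambda(\uparrow_i a)/\eta\big)_++G_i(S)/\eta.$$
It follows that $\mathrm{Regret}(S,\mathcal R)\le\max_a\varphi(a,\lambda)+\mathbb E_i\,G_i(S)/\eta$. Taking expectations,
$$\mathbb E\,\mathrm{Regret}(S,\mathcal R)\le\sqrt\delta+2\eta+\frac1{\eta(k+1)}\le\sqrt\delta+\frac4{\sqrt k}.$$

For part 2, thin the empty preference over $m$ alternatives with a rational $p\in(r,\sqrt\delta)$. Under any distribution over committees of size at most $k$, some alternative $a$ is selected with probability at most $k/m$. Complete the profile so that $a$ is first whenever $a\in T$. The expected regret is at least $p(1-k/m)$, which exceeds $r$ for large $m$. ∎

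**Corollary 4.1.** *If $r^2>\delta$, then $K(m,\delta,r)=O(\log m)$.*

*Proof.* Fix a constant $k$ with $r'=\sqrt\delta+4/\sqrt k<r$, and sample $S$ as above. For $z\in[0,1]$,
$$(1-z)^k\le(1-z/\eta)_++\frac{z(1-z)^k}{\eta}\le(1-z/\eta)_++\frac1{\eta(k+1)}.$$
Taking $z=\lambda(\uparrow_i a)$ and averaging over $i$ gives $\mathbb E\,\mathrm{ex}(a,S)\le r'$ for every $a$. By Markov's inequality, $\mathrm{ex}(a,S)>r$ with probability at most $r'/r$.

Now take the union of $\lceil\ln(2m)/\ln(r/r')\rceil$ independent copies of $S$. Enlarging a committee cannot increase $\mathrm{ex}$. So by a union bound and Lemma 2.1, the union has $\mathrm{MR}\le r$ with probability at least $1/2$. ∎

Together with Corollary 3.1, this proves part 2 of Theorem 1.2.

### 4.3 Committees of Sublogarithmic Size

The next theorem completes Theorem 1.2. The case $j=1$ shows that the constant $4/3$ is sharp. The idea is that a challenger carries at most $\ln m$ units of information, so it is only weakly correlated with most of the alternatives that produced it.

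**Theorem 4.3.** *Fix $\delta,r\in(0,1)$ and an integer $j\ge1$ with $r^2>4j\delta/(2j+1)$. Then*
$$K(m,\delta,r)=O\big((\log m/\log\log m)^{1/j}\big).$$

*Proof.* We use the following standard information bound. Let $Z_1,\dots,Z_N$ be independent, identically distributed and finitely valued. Let $X$ take at most $m$ values and depend on them arbitrarily. Suppose that a set $E$ has probability at most $\eta<1$ under the product of the laws of $X$ and $Z_1$. Then
$$\frac1N\sum_{t=1}^N\Pr[(X,Z_t)\in E]\le\frac{N^{-1}\ln m+\ln2}{\ln(1/\eta)}.\tag{3}$$
Indeed, independence gives $\sum_t I(X;Z_t)\le H(X)\le\ln m$. Data processing for relative entropy gives $I(X;Z_t)\ge\Pr[(X,Z_t)\in E]\ln(1/\eta)-\ln2$.

Let $\mathcal P$ be $\delta$-admissible, let $k\ge2$, and take $c,\mu,\nu_i,p_i$ from Section 4.1. Consider a complete $k$-ary tree of depth $2j+2$. Label its leaves with independent samples from $\mu$. Label each internal node with the challenger to the labels of its children. Since $\mu$ is a fixed point, the labels at any one depth are independent samples from $\mu$.

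Let $v_0,v_1,\dots$ be a uniformly random path from the root to a leaf, chosen independently of the labels. Let $x_t$ be the label of $v_t$. Admissibility gives
$$\mathbb E_i\Pr[x_0\parallel_i x_1]\le\delta.\tag{4}$$

We now fix a preference $i$ and omit its index. An internal node is *live* if the labels of its children leave its label exposed. Thus an internal node is live and has label $x$ with probability $\nu(x)$. A downward path is *good* if all its nodes are live and its labels strictly decrease in $\succ$.

**Claim 4.2.** *The path $v_0,\dots,v_{2j}$ is good with probability at most*
$$\beta=\frac{4(k^{-j}\ln m+\ln2)}{\ln k}.$$

*Proof.* Let $\eta=k^{-1/2}$ and $T=\{x:\mu(\uparrow x)\le\eta\}$. If the path is good, one of the following two events occurs.

- We have $x_j\in T$ and $x_0\succeq x_j$. If $x_0$ and $x_j$ were independent, this would have probability $\sum_{x\in T}\mu(x)\mu(\uparrow x)\le\eta$.
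- We have $x_j\notin T$ and $x_j\succeq x_{2j}$, and $v_{2j}$ is live. If $x_j$ were independent of the label and liveness of $v_{2j}$, then by (2) this would have probability
$$\sum_{x\notin T}\mu(x)\nu(\downarrow x)\le(1-\eta)^k\le e^{-\sqrt k}\le\eta.$$

Apply (3) with $N=k^j$ to each event. For the first, $X=x_0$ and the $Z_t$ are the labels at depth $j$. For the second, condition on the node $v_j$ and take $X=x_j$. The $Z_t$ then record the label and liveness of its descendants at depth $2j$. Each event has probability at most $\beta/2$. ∎

Fix $\varepsilon\in(0,1)$. For a node $v$ at depth $0$ or $1$ and for $0\le t\le2j$, let $q_t(v)$ be the fraction of downward paths with $t$ edges from $v$ that are good. If $v$ is live, its *rank* is the largest $t\le2j$ with $q_t(v)\ge\varepsilon^t$. This exists because $q_0(v)=1$. A node that is not live has no rank.

The rank is determined by the labels at most $2j+1$ levels below $v$. These have the same joint law for the root and for each of its children. Let $\pi_t$ be the common probability of having rank $t$. Then $\sum_t\pi_t=p$. By Claim 4.2 and Markov's inequality, $\pi_{2j}\le\beta\varepsilon^{-2j}$.

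Suppose that the root has rank $t$, and let $t\le t'<2j$. Fewer than $\varepsilon k$ children have rank $t'$ and a label below $x_0$. Otherwise $q_{t'+1}(v_0)\ge\varepsilon^{t'+1}$, contradicting the rank of the root. No child has a label $\succeq x_0$, because the root is live. So every other child of rank $t'$ has a label incomparable with $x_0$.

Let $F_t$ be the fraction of children of the root whose rank lies in $\{t,\dots,2j-1\}$. The subtrees of the children are independent. Hence $F_t$ has mean $\pi_t+\dots+\pi_{2j-1}$ and standard deviation at most $1/(2\sqrt k)$. Therefore
$$
\begin{aligned}
\Pr[x_0\parallel x_1]&\ge\sum_{t<2j}\mathbb E\big[F_t\cdot\mathbf 1\{v_0\text{ has rank }t\}\big]-2j\varepsilon\\
&\ge\sum_{t\le t'<2j}\pi_t\pi_{t'}-\frac j{\sqrt k}-2j\varepsilon.
\end{aligned}
$$
By the Cauchy–Schwarz inequality,
$$\sum_{t\le t'<2j}\pi_t\pi_{t'}=\frac12(p-\pi_{2j})^2+\frac12\sum_{t<2j}\pi_t^2\ \ge\ \frac{2j+1}{4j}(p-\pi_{2j})^2\ \ge\ \frac{2j+1}{4j}\,p^2-2\beta\varepsilon^{-2j}.$$
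Now average over $i$ and use (4), convexity and Lemma 4.1. We obtain
$$\frac{2j+1}{4j}\,\mathrm{MMR}_k(\mathcal P)^2\le\delta+2j\varepsilon+2\beta\varepsilon^{-2j}+\frac j{\sqrt k}.\tag{5}$$

Take $k=\lceil C(\ln m/\ln\ln m)^{1/j}\rceil$ for a constant $C\ge1$. For large $m$ we have $\ln k\ge(\ln\ln m)/(2j)$, so $\beta\le8jC^{-j}+o(1)$. Choose $\varepsilon$ small and then $C$ large. For all large $m$, the right side of (5) is then below $\frac{2j+1}{4j}r^2$, and so $\mathrm{MMR}_k(\mathcal P)<r$. ∎

### 4.4 Non-uniform Pair Limits

We finally return to arbitrary limit functions. Let $W_k(f)$ be the maximum of $\mathrm{MMR}_k(\mathcal P)$ over the partial profiles with $n$ preferences that respect $f$. For $2\le s\le m$, define
$$\delta_s(f)=\max_{X\subseteq\mathcal A,\ |X|=s}\ \ \min_{\{x,y\}\in\binom X2}\Big(1-\frac{f(\{x,y\})}n\Big).$$
This is the largest fraction of comparisons that may be hidden on every pair of some $s$ alternatives. For large $s$, it plays the role of $\delta$.

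**Theorem 4.4.** *Let $\varepsilon\in(0,1)$.*

1. *For every $s\ge2$ there is a $k=k(s,\varepsilon)$ such that every limit function with $m\ge s$ satisfies $W_k(f)\le\sqrt{2\delta_s(f)}+\varepsilon$.*
2. *For every $k\ge2$ there are $s$ and $n_0$, depending only on $k$ and $\varepsilon$, such that every limit function with $m\ge s$ and $n\ge n_0$ satisfies $W_k(f)\ge\min\{1,\sqrt{2\delta_s(f)}\}-\varepsilon$.*

*Proof.* For part 1, write $\delta=\delta_s(f)$. Let $\mathcal P$ respect $f$, take $\mu$ and $\nu_i$ from Section 4.1, and put $\bar\nu=\mathbb E_i\,\nu_i$. Let $H$ be the graph of the pairs with $1-f(\{x,y\})/n>\delta$. It has no clique of size $s$.

Fix $\gamma\in(0,1)$, and start from any set $X$ with $\mu(X)\ge\gamma$. While some $x\in X$ has $\mu(N_H(x)\cap X)>\gamma\mu(X)$, replace $X$ by $N_H(x)\cap X$. The chosen vertices form a clique together with any vertex of the current set. So there are at most $s-2$ replacements. The final set $X$ has $\mu(X)\ge\gamma^{s-1}$, and each of its vertices has neighbours of weight at most $\gamma\mu(X)$ inside it.

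Remove this set and repeat on the remaining alternatives. This partitions $\mathcal A$ into at most $\gamma^{1-s}$ such sets and a remainder of weight below $\gamma$.

For each such set $X$, apply Lemma 4.2 to the restriction of $\nu_i$ to $X$ and average over $i$:
$$\frac{\bar\nu(X)^2}2-\frac6{ek}\ \le\ \mathbb E_i\sum_{x,y\in X,\ x\parallel_i y}\mu(x)\mu(y)\ \le\ (\delta+\gamma)\,\mu(X)^2.$$
Hence $\bar\nu(X)\le\sqrt{2\delta+2\gamma}\,\mu(X)+\sqrt{5/k}$. Summing over the partition gives
$$\mathrm{MMR}_k(\mathcal P)\le\bar\nu(\mathcal A)\le\sqrt{2\delta}+\sqrt{2\gamma}+\gamma+\gamma^{1-s}\sqrt{5/k}.$$
Choose $\gamma$ small and then $k$ large.

For part 2, let $L=\lceil3/\varepsilon\rceil$. Take the $k$-blind profile of Theorem 3.1, and let $s$ be its number of alternatives. Thin it with each $p\in\{1/L,2/L,\dots,1\}$. Let $N$ bound the number of preferences in these $L$ profiles, and put $n_0=LN$.

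Given $f$, let $b=\min\{1,\sqrt{2\delta_s(f)}\}$. Let $p$ be the largest multiple of $1/L$ with $p\le b(1-1/L)$. Then $p\ge b-2/L$, so there is nothing to prove if $p=0$. Otherwise the profile thinned with $p$ is $\delta_s(f)$-admissible, because
$$\Big(\frac12+\frac1L\Big)p^2\le\frac{b^2}2\Big(1+\frac1L\Big)^2\Big(1-\frac1L\Big)^2\le\delta_s(f).$$

Place this profile on a set of $s$ alternatives that attains $\delta_s(f)$. Use as many copies of it as fit among $n$ voters, and give complete orders to the fewer than $N$ remaining voters. Then pad with the other alternatives. The result respects $f$ and has
$$\mathrm{MMR}_k\ge p(1-1/L)\ge b-3/L\ge b-\varepsilon.\qquad∎$$

So for a fixed number of seats and a large electorate, low limits inside one set of bounded size already determine the worst case, however high the other limits are.

## 5 Conclusion and Future Work

Candidate pair limits give committees a guarantee that does not depend on computational hardness. For a large but bounded number of seats, its value is $\min\{1,\sqrt{2\delta}\}$ for deterministic rules and $\sqrt\delta$ for randomized rules. The threshold for any nontrivial deterministic guarantee is that half of the voters compare each pair. The threshold for a guaranteed Condorcet winning set is seven eighths.

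Some questions remain open. We have not matched the exponents of $\log m$ in part 3 of Theorem 1.2, and we have not determined the order of $K$ exactly at the three thresholds. The attacks that exceed $\sqrt\delta$ use a number of alternatives at least exponential in $k$, which Corollary 4.1 shows to be unavoidable. It would be useful to know the exact trade-off for moderate $m$. Finally, we do not know whether a committee meeting the bound of Theorem 4.1 can be found in time polynomial in $m$, $n$ and $k$.
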